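# Sparse Distillation Undone by a Single Leverage Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized distillation (Shin and Park, 2026) sparsifies a robust regression by refitting its fitted values. A leverage point that the robust fit has rejected still enters the second stage, and the existing guarantees do not cover it. We show that such points leave the slopes bounded: for designs in general position, every stationary state of the SCAD path inherits the casewise breakdown point of the usual robust initial fits. They damage the support instead. With $q$ null variables, one row forces all $q$ into any faithful distilled fit that is continuous in the Gram matrix. If the fit is chosen among $K$ continuous candidates, $m$ rows force a number of false variables of order $\min\{q,\,m+mq/K\}$. In fixed dimension, SCAD fits with generic penalty factors attain this topological lower bound within a factor of three, and exactly when $m=1$. In growing dimension, even exhaustive minimization of the information criterion is affected. If the rows inflate the Gram matrix by a factor of at most $1+L$ and each variable costs $a_n$, the worst-case number of false variables has order
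$$\min\{q,\ m+q/\sqrt{a_n},\ Lq/a_n,\ L^2q/a_n\}.$$
For orthogonal designs and unrestricted rows we also find the leading constant.

## 1 Introduction

A high-breakdown regression can ignore an observation completely. A sparse summary of that regression may still depend on the observation, because the summary must reproduce the fitted surface at every design point, including the rejected ones.

Penalized distillation is a summary of this kind. Given robust slopes $\tilde\beta$ and the centred $n\times p$ design $X$, it follows a path of local solutions of

$$
Q_\lambda(\beta)=\frac1{2n}\|X\tilde\beta-X\beta\|_2^2+\sum_{j=1}^p p_\lambda(|\beta_j|), \tag{1}
$$

where $p_\lambda$ is the SCAD penalty of Fan and Li (2001). A generalized information criterion (GIC) then selects one state of the path.

Shin and Park (2026) prove that the path inherits boundedness under replacement of responses when the design is clean. They leave contaminated design rows open, although their simulation with a moderate leverage cluster shows little damage. We ask what happens when the initial fit resists $m$ leverage points perfectly. How many false variables can those points still force into the distilled model?

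### 1.1 Related work

Fitting a sparse model to the output of a first fit also underlies preconditioning (Paul et al., 2008), the least-squares approximation (Wang and Leng, 2007), and decoupled shrinkage and selection (Hahn and Carvalho, 2015). Our results concern such second stages when they measure fidelity in the empirical Gram metric.

For estimators that use the raw response, Alfons et al. (2013) show that one outlier breaks the lasso, whereas trimming restores a high breakdown point. The closest observation to ours is that of Kepplinger (2023), who points out that extreme values in irrelevant predictors can make even a robust penalized estimator select them. Xu et al. (2012) prove a conflict between sparsity and uniform algorithmic stability. We know of no earlier bounds on the number of false variables that $m$ design rows can force into a distilled fit.

Several of our tools have well-known origins. Smale (1987) used topology to bound the number of continuous branches of an algorithm. Random penalty factors appear in the randomized lasso of Meinshausen and Bühlmann (2010), and we analyse them with the dimension count behind the rigidity of generic matrices (Valiant, 1977). Our sparsification lemma is a Shapley–Folkman argument, in the form used by Aubin and Ekeland (1976).

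This paper makes three contributions. First, we extend breakdown inheritance for the slopes from response replacement to casewise replacement. Second, we determine, within a factor of three, the worst-case number of false variables of the best procedure with $K$ continuous candidates. Third, we determine its order for the exact GIC minimizer in growing dimension, for every number and size of leverage rows.

Section 2 sets up the problem. Section 3 gives the finite-sample and fixed-dimensional results, Section 4 treats growing dimension, and Section 5 concludes. Proofs are in Appendix A.

## 2 Distillation with leverage rows

### 2.1 The estimator

The intercept is unpenalized and profiled out. Let $G=X^\top X/n$, let $\hat\sigma>0$ be the residual scale of the initial fit, and put

$$
\mathrm{RSS}_d(\beta)=n(\tilde\beta-\beta)^\top G(\tilde\beta-\beta),\qquad
\mathrm{GIC}(\beta)=\frac{\mathrm{RSS}_d(\beta)}{\hat\sigma^2}+a_n\|\beta\|_0 .
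$$

Here $a_n=\kappa\log n\ge1$. Let $\mathcal A$ be the support of the target slope $\beta_0$, let $\mathcal Z$ be its complement, and let $q=|\mathcal Z|\ge1$. A *false variable* of $\beta$ is an index $j\in\mathcal Z$ with $\beta_j\ne0$.

With penalty factors $w_j$, the $j$th penalty in (1) becomes $p_{\lambda w_j}$. The default is $w_j=1$. A vector $\beta$ is *stationary* if $g=G(\tilde\beta-\beta)$ satisfies

$$
g_j=p'_{\lambda w_j}(|\beta_j|)\operatorname{sgn}\beta_j\quad(\beta_j\ne0),\qquad |g_j|\le\lambda w_j\quad(\beta_j=0). \tag{2}
$$

With SCAD constant $a>2$, we have $0\le p_\lambda'\le\lambda$, with $p'_\lambda=\lambda$ on $(0,\lambda]$ and $p'_\lambda=0$ on $[a\lambda,\infty)$. Under exact convergence, every state retained by the algorithm of Shin and Park (2026) is zero or is stationary for some $\lambda$.

### 2.2 The contaminated Gram matrix

Suppose that $n-m$ rows are clean and $m$ are arbitrary. Let $nG_0$ be the centred scatter matrix of the clean rows. Appending a row $x$ to $r$ rows with mean $\bar x$ adds $\frac r{r+1}(x-\bar x)(x-\bar x)^\top$ to their scatter matrix. Hence

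$$
G=G_0+H,\qquad H\in\mathcal H_m=\{H\succeq0:\operatorname{rank}H\le m\}. \tag{3}
$$

Appending the rows one at a time shows that every $H\in\mathcal H_m$ occurs.

## 3 Theoretical properties

### 3.1 Assumptions

**(A1)** $s_0I\preceq G_0\preceq s_1I$ for constants $0<s_0\le s_1$.

**(A2)** There is a pair $(\tilde\beta,\hat\sigma)$, with $\mu=\min_{j\in\mathcal Z}|\tilde\beta_j|>0$, that has the following property. Wherever the covariates of the $m$ rows are placed, their responses can be chosen so that the initial estimator returns this pair.

Condition (A2) says that the first stage is indifferent to the leverage rows. For least squares and quantile regression, this is achieved by putting the responses on the hyperplane fitted to the clean rows.

For least trimmed squares, and for bisquare S- and MM-estimators, it is achieved by very large responses, provided $m<n/2$ is below the breakdown count. All minimizers then lie in one compact set. On that set, neither the criterion nor the median absolute deviation of the residuals depends on those rows.

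Only the lower bounds use (A2). The upper bounds hold for whatever pair the initial estimator returns.

### 3.2 Finite-sample robustness

**Theorem 1 (Uniform bound on stationary states).** *If $G\succeq s_0I$, then every stationary point of (1), for every $\lambda\ge0$, satisfies*
$$\|\beta-\tilde\beta\|_2\le2\max(1,s_0^{-1})\,\|\tilde\beta\|_1 .$$

The corresponding bound of Shin and Park (2026, Proposition 1(b)) involves the largest design eigenvalue, which one row can send to infinity. Theorem 1 involves only the smallest, which added rows cannot reduce. Write $\varepsilon^*_{\rm case}$ for the casewise replacement breakdown point (Donoho and Huber, 1983).

**Corollary 1 (Casewise breakdown inheritance).** *Let $d_X$ be the largest number of original design points on an affine hyperplane. Any rule $\hat\beta$ that returns zero or a stationary point of (1), with $\lambda$ chosen arbitrarily, satisfies*
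$$\varepsilon^*_{\rm case}(\hat\beta)\ge\min\{\varepsilon^*_{\rm case}(\tilde\beta),\ (n-d_X)/n\}.$$

In general position $d_X=p$, so the second term is at least $1/2$ when $n\ge2p$. The corollary concerns slopes only, since the profiled intercept contains the sample mean of the covariates.

**Remark 1.** Boundedness does not protect the support. The default grid ends at a fixed fraction of a value $\lambda_{\max}\ge\|G\tilde\beta\|_\infty$. Take $H=R^2e_je_j^\top/n$ with $j\in\mathcal Z$ and let $R\to\infty$. Every grid value diverges, while Theorem 1 bounds $\beta$ and each $g_i$ with $i\ne j$. By (2), every state eventually omits all of $\mathcal A$. This failure comes from stopping the grid too early. The next result shows that a longer grid does not rescue the support.

### 3.3 False variables forced by leverage

A *continuous candidate* is a continuous map $D$ from the matrices in (3) to $\mathbb R^p$. It may depend in any way on $\tilde\beta$, $\hat\sigma$, $G_0$ and even $\mathcal A$.

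Lasso, adaptive-lasso and elastic-net fits are examples when their tuning values are continuous in $G$. So are SCAD fits when $s_0>1/(a-1)$, and Gram projections onto fixed supports.

**Theorem 2 (Lower bound).** *Assume (A1) and (A2), and let $1\le m\le q$.*

*(a) For every continuous candidate $D$ and every $R>0$, there is a unit vector $v$ such that, at $H=R^2vv^\top/n$,*
$$\|D(G)-\tilde\beta\|_2^2\le \mathrm{RSS}_d(D(G))/R^2 .$$

*(b) Let $D_1,\dots,D_K$ be continuous candidates, let $E>0$, and let $R>\sqrt E/\mu$. There are unit vectors $v_1,\dots,v_m$ such that, at $H=R^2\sum_iv_iv_i^\top/n$, every candidate with $\mathrm{RSS}_d\le E$ has at least*
$$\max\Big\{m,\ \frac q{\lceil K/m\rceil}\Big\} \tag{4}$$
*false variables.*

By part (a), one row pushes any continuous distiller with bounded fidelity error arbitrarily close to the dense initial fit.

Part (b) allows any selector among the candidates, including a discontinuous one. It covers selection by GIC when $\tilde\beta$ itself is also on offer, because the selected state then has $\mathrm{RSS}_d\le\hat\sigma^2a_np$.

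### 3.4 Attainment by generic penalty factors

Fix penalty factors $w_{kj}\in[1,2]$ for $k\le K$ and $j\le p$. They define $K$ SCAD criteria with a common $\lambda>0$. Call the factors *generic* if they are algebraically independent over $\mathbb Q$. Independent uniform draws are generic almost surely.

**Theorem 3 (Upper bound).** *Assume (A1). There is a constant $C$, depending only on $p,a,s_0,s_1$ and the factors, with the following property. Suppose that*
$$C\|\tilde\beta_{\mathcal Z}\|_1\le\lambda\le C^{-1}\min_{j\in\mathcal A}|\tilde\beta_j|. \tag{5}$$
*Then the following hold for all $0\le m\le q$ and all $H\in\mathcal H_m$.*

*(a) Each criterion has exactly one stationary point. It is continuous in $G$, its support contains $\mathcal A$, and it has $\mathrm{RSS}_d\le2n\lambda\|\tilde\beta_{\mathcal Z}\|_1$.*

*(b) If the factors are generic, one of the $K$ stationary points has at most*
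$$m+\frac{m(q-m)}K \tag{6}$$
*false variables.*

No convexity of the SCAD criteria is assumed, and the procedure uses neither $m$ nor $\mathcal A$.

**Corollary 2 (Selection by GIC).** *Fix $p$, $\beta_0$ and generic factors, and assume (A1). Suppose that $\sqrt n(\tilde\beta-\beta_0)$ and $1/\hat\sigma$ are $O_p(1)$, that $\sqrt n\lambda\to\infty$, and that $\sqrt n\lambda=o(a_n)$. With probability tending to one, simultaneously over $H\in\mathcal H_m$, the GIC choice among the $K$ states contains $\mathcal A$ and obeys the bound (6).*

The bounds (4) and (6) agree, after rounding and capping at $q$, in three cases:

- For $K\le m$, the answer is $q$.
- For $m=1$, it is $\lceil q/K\rceil$.
- For $K>m(q-m)$, it is $m$.

In the remaining cases they differ by a factor of at most three, since $\lceil K/m\rceil\le2K/m$.

**Remark 2.** Varying $\lambda$ within (5) does not have the effect of varying the factors. Take unit factors and $H=R^2vv^\top/n$, where $v_{\mathcal A}=0$ and $v_{\mathcal Z}=\operatorname{sgn}\tilde\beta_{\mathcal Z}$. Put $t=v^\top(\tilde\beta-\beta)$. The proof of Theorem 3(a) gives
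$$s_0\|\beta-\tilde\beta\|_2^2+R^2t^2/n\le\lambda(\|\tilde\beta_{\mathcal Z}\|_1-\|\beta_{\mathcal Z}\|_1)\le\lambda t .$$
Thus $\|\beta-\tilde\beta\|_2^2\le n\lambda^2/(4s_0R^2)$. One row undoes this whole stretch of the path at once.

## 4 Extension to growing dimension

### 4.1 Definition and assumptions

We now give the procedure every support as a candidate and minimize the GIC over $\mathbb R^p$. For $m\ge1$ and $0<L\le\infty$, let $N(m,L)$ be the largest number of false variables of a minimizer, over all $H\in\mathcal H_m$ with $H\preceq LG_0$. The value $L=\infty$ imposes no size restriction.

Let $h=\sqrt n\,\tilde\beta_{\mathcal Z}/\hat\sigma$ be the standardized null coefficients. Let $S_0$ be the Schur complement of the $\mathcal A$ block in $G_0$.

**(A3)** For constants $c_0,c_1>0$:

(i) $ns_0\min_{j\in\mathcal A}\tilde\beta_j^2>\hat\sigma^2a_np$;

(ii) $\|h\|_1\ge c_0q$ and $\|h\|_2^2\le c_1q$;

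(iii) $\|S_0h\|_\infty^2\le s_0a_n/4$.

Parts (i) and (iii) ensure exact selection when $H=0$. Part (ii) says that the null coefficients have their usual size.

For example, suppose that $\sqrt n(\tilde\beta-\beta_0)$ is centred Gaussian and that its covariance eigenvalues and $\hat\sigma$ are bounded above and below. Suppose also that the nonzero slopes are bounded away from zero. Then (A3) holds with probability tending to one if $q\to\infty$, $p\log n=o(n)$ and $\kappa$ is large enough.

### 4.2 The worst-case number of false variables

**Theorem 4 (Order in all regimes).** *Under (A1)–(A3), there are $c,C>0$, depending only on $s_0,s_1,c_0,c_1$, such that $\lfloor c\Lambda\rfloor\le N(m,L)\le C\Lambda$, where*
$$\Lambda=\min\Big\{q,\ \ m+\frac q{\sqrt{a_n}},\ \ \frac{Lq}{a_n},\ \ \frac{L^2q}{a_n}\Big\}.$$

The damage grows quadratically in $L$ up to $L=1$, and then linearly up to $L=\sqrt{a_n}$. Throughout this range one row is as harmful, in order, as any number of rows. The number of rows matters only for larger $L$.

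**Theorem 5 (Leading constant).** *Assume (A2) and (A3)(i), and let $G_0=I$ and $1\le m\le q$. Then $N=N(m,\infty)$ satisfies*
$$m-2+\frac{\|h\|_1-\sqrt N\|h\|_2}{\sqrt{a_n}}\ \le\ N\ \le\ m+\Big(\frac{\|h\|_1^{1/2}}{a_n^{1/4}}+\frac{\|h\|_2}{a_n^{1/2}}\Big)^2 .$$
*If also (A3)(ii) holds, $m=o(q)$ and $a_n\to\infty$, then*
$$N=m+\{1+o(1)\}\|h\|_1/\sqrt{a_n}+O(1).$$

For independent standard normal $h_j$, $q\to\infty$ and the default $\kappa=2$, the leading terms are $m+q/\sqrt{\pi\log n}$. The first row accounts for the second term, and each further row adds about one variable.

### 4.3 Rows of ordinary size and rows placed in advance

Let $\bar x_0$ be the clean mean. Call a row *ordinary* if $(x-\bar x_0)^\top G_0^{-1}(x-\bar x_0)\le p$. The average of this squared distance over the clean rows is at least $p$.

**Corollary 3 (Ordinary rows).** *Assume (A1)–(A3), $1\le m\le n/2$ and $L=mp/n\le\sqrt{a_n}$. The worst-case number of false variables caused by $m$ ordinary rows has order $\min(L,L^2)\,q/a_n$, in the sense of Theorem 4.*

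When $q\asymp p$, one ordinary row is therefore harmless for $p\ll n^{2/3}(\log n)^{1/3}$. It creates a diverging number of false variables for $p\gg n^{2/3}(\log n)^{1/3}$. A distance cutoff would not flag this row, even with the clean mean and covariance known.

The preceding constructions use the initial fit. A smaller effect remains when the rows are placed without seeing it.

**Proposition 1 (Rows placed in advance).** *Assume (A1) and (A2), with $G_0$ nonrandom and $1\le m\le q$. Suppose that $E(v^\top h)^2\le\gamma$ and $P(|v^\top h|\le t)\le\gamma t$ for all unit $v$ and all $t>0$. Let $\mathcal E$ be the event that (A3)(i) and (iii) hold. Let $\hat N$ count the false variables of a GIC minimizer, and put $\Lambda_0=m+\sqrt{mq/a_n}$.*

*For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta,\gamma,s_0,s_1$, such that:*

*(a) every nonrandom $H\in\mathcal H_m$ satisfies $P(\mathcal E,\ \hat N>C\Lambda_0)\le\delta$;*

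*(b) some nonrandom $H\in\mathcal H_m$ satisfies $P(\mathcal E,\ \hat N<c\Lambda_0)\le\delta$.*

Table 1 records the scope of the results.

**Table 1.** Scope of the guarantees.

| Result | Applies to | Key conditions | Not covered |
|---|---|---|---|
| Theorem 1, Corollary 1 | All stationary states | Nonsingular clean rows | Intercept; solver tolerance |
| Theorem 2 | Any selector among continuous candidates | (A1), (A2), bounded $\mathrm{RSS}_d$ | Rules that give up fidelity on some rows |
| Theorem 3, Corollary 2 | SCAD with generic factors | (A1), (5) | Growth of $C$ with $p$ |
| Section 4 | Exact GIC minimizer | (A1)–(A3) | Weak signals; ill-conditioned clean designs |

## 5 Conclusions and discussion

Leverage rows leave the distilled slopes bounded but can make the explanation arbitrarily dense. The cause is the demand for fidelity at every observed row, so a more resistant initial fit does not help. In fixed dimension, generic penalty factors reduce the damage to the unavoidable one variable per row. In growing dimension, exhaustive search still admits about $q/\sqrt{\log n}$ false variables from a single row.

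Three questions remain open. The gap between (4) and (6) is not closed in general for $1<m<K\le m(q-m)$. The constant in Theorem 3 comes from compactness and is not explicit. Finally, we have not analysed the distance-weighted variant proposed by Shin and Park (2026). Corollary 3 suggests that distance weights alone will not suffice in large dimension, and that a bounded fidelity loss deserves study.

## Appendix A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

For $\lambda=0$ we have $\beta=\tilde\beta$. Let $\lambda>0$, $b=\|\tilde\beta\|_1$ and $d=\|\beta-\tilde\beta\|_2$. By (2), $\|g\|_\infty\le\lambda$ and $g^\top\beta\ge0$. Moreover,
$$s_0d^2\le g^\top(\tilde\beta-\beta)\le\lambda b-g^\top\beta .$$

If $\|\beta\|_\infty\le\lambda$, then $g^\top\beta=\lambda\|\beta\|_1$. Hence $\|\beta\|_1\le b$ and $d\le2b$. Otherwise $\lambda<\|\beta\|_\infty\le b+d$, so $s_0d^2\le(b+d)b$. Then either $d\le b$ or $d\le2b/s_0$.

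For the corollary, let $m<n-d_X$. Any $n-m$ original rows have a nonsingular scatter matrix. There are finitely many such subsets, so (3) gives one $s_0>0$ for all samples with $m$ replacements. The theorem then bounds $\hat\beta$ whenever $\tilde\beta$ is bounded. ∎

### A.2 Proof of Theorem 2

Let $\mathbb P$ be the space of lines through the origin in $\mathbb R^p$.

**Lemma 1.** *For any continuous $f_1,\dots,f_m:\mathbb P^m\to\mathbb R^p$, there is $\ell=(\ell_1,\dots,\ell_m)$ such that $f_i(\ell)\in\ell_i$ for every $i$.*

*Proof.* We use two facts from Milnor and Stasheff (1974, §4). The bundle over $\mathbb P$ with fibre $\ell^\perp$ has top Stiefel–Whitney class $\alpha^{p-1}\ne0$, where $H^*(\mathbb P;\mathbb Z_2)=\mathbb Z_2[\alpha]/(\alpha^p)$. Also, a Euclidean bundle with a nowhere-zero section has zero top class.

By the Whitney product and Künneth formulas, the bundle over $\mathbb P^m$ with fibre $\bigoplus_i\ell_i^\perp$ has top class $\prod_i\alpha_i^{p-1}\neq0$. The projections of the $f_i(\ell)$ onto $\ell_i^\perp$ form a section of this bundle, which must therefore vanish somewhere. ∎

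Let $v_i$ be a unit vector spanning $\ell_i$. The matrix $G=G_0+R^2\sum_iv_iv_i^\top/n$ does not depend on the signs of the $v_i$, so it is a continuous function on $\mathbb P^m$. Moreover,

$$\tilde\beta-\beta\in\ell_i\quad\Longrightarrow\quad R^2\|\tilde\beta-\beta\|_2^2\le\mathrm{RSS}_d(\beta). \tag{7}$$

*Part (a).* Apply Lemma 1 with $m=1$ and $f_1=\tilde\beta-D$, and use (7).

*Part (b), the bound $m$.* Take the $v_i$ to be $m$ distinct coordinate vectors in $\mathcal Z$. Omitting one of these coordinates gives $\mathrm{RSS}_d\ge R^2\mu^2>E$.

*Part (b), the bound $q/r$ with $r=\lceil K/m\rceil$.* Let $C_k\subset\mathbb P^m$ be the set on which $D_k$ has $\mathrm{RSS}_d\le E$ and fewer than $q/r$ false variables. This set is closed. Suppose, for a contradiction, that the sets $C_k$ cover $\mathbb P^m$.

Split $\{1,\dots,K\}$ into groups $I_1,\dots,I_m$ of size at most $r$, allowing empty groups. For $\eta>0$, set
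$$\varphi_k=\{1-\operatorname{dist}(\cdot,C_k)/\eta\}_+,\qquad f_i=\sum_{k\in I_i}\varphi_k\,(\tilde\beta-D_k),$$
with $\varphi_k=0$ if $C_k$ is empty. Lemma 1 supplies a point $\ell^\eta$.

Let $\eta\to0$ along a sequence on which $\ell^\eta\to\ell$ and $\varphi_k(\ell^\eta)\to t_k$ for every $k$. Then $\max_kt_k=1$, and $t_k>0$ implies $\ell\in C_k$. Choose a group $I_i$ with positive total weight and put
$$\bar\beta=\sum_{k\in I_i}t_kD_k(\ell)\Big/\sum_{k\in I_i}t_k .$$

Passing to the limit gives $\tilde\beta-\bar\beta\in\ell_i$, and convexity gives $\mathrm{RSS}_d(\bar\beta)\le E$. By (7), $\|\tilde\beta-\bar\beta\|_2<\mu$, so $\bar\beta$ has $q$ false variables. But $\bar\beta$ combines at most $r$ vectors, each with fewer than $q/r$ false variables. This is a contradiction.

Taking whichever configuration gives the larger bound proves (4). ∎

### A.3 Proof of Theorem 3 and Corollary 2

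*Part (a).* Each criterion is continuous and coercive, so it has a minimizer, and that minimizer is stationary. Let $\beta$ be any stationary point.

Since $\|g\|_\infty\le2\lambda$, we have $\|\beta-\tilde\beta\|_2\le2\sqrt p\,\lambda/s_0$. If $C>2a+2\sqrt p/s_0$, then (5) gives $|\beta_j|>2a\lambda$ on $\mathcal A$. Hence $g_{\mathcal A}=0$, and

$$s_0\|\beta-\tilde\beta\|_2^2\le\frac{\mathrm{RSS}_d(\beta)}n=g_{\mathcal Z}^\top(\tilde\beta_{\mathcal Z}-\beta_{\mathcal Z})\le2\lambda\|\tilde\beta_{\mathcal Z}\|_1\le\frac{2\lambda^2}C . \tag{8}$$

For large $C$, (5) and (8) give $\|\beta_{\mathcal Z}\|_\infty\le\lambda$. Conditions (2) are then the optimality conditions for the strictly convex function
$$\mathrm{RSS}_d(\beta)/(2n)+\lambda\sum_{j\in\mathcal Z}w_{kj}|\beta_j| .$$
Its minimizer is unique and continuous in $G$.

*Part (b).* The bound is at least $q$ if $K<m$, so assume $m\le K$. Put $d=m(K+q-m)$. Say that a $K\times q$ matrix $M$ has a *tie* at $(k,j)$ if $|M_{kj}|=w_{kj}$.

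A matrix of rank $r\le m$ has at most $d$ ties. Indeed, choose a nonsingular $r\times r$ submatrix. Every entry of the matrix is a rational function, over $\mathbb Q$, of the $r(K+q-r)\le d$ entries in the chosen rows and columns. It therefore cannot have $d+1$ algebraically independent entries.

The matrices with entries in $[-2,2]$ and more than $d$ ties form a compact set. This set is disjoint from the closed set of matrices of rank at most $m$. The two sets are thus separated by some $\epsilon>0$ in the entrywise maximum norm. One $\epsilon$ serves all of the finitely many choices of $m$ and $\mathcal Z$.

Let $\beta^k$ be the $k$th stationary point. Let row $k$ of $M$ be the $\mathcal Z$ part of
$$G(\tilde\beta-\beta^k)/\lambda=H(\tilde\beta-\beta^k)/\lambda+G_0(\tilde\beta-\beta^k)/\lambda .$$
The first terms on the right form a matrix of rank at most $m$. By (8), the entries of the second terms are at most $s_1\sqrt{2/(Cs_0)}$ in modulus, which is below $\epsilon$ for large $C$. The entries of $M$ lie in $[-2,2]$, so $M$ has at most $d$ ties.

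Every false variable of $\beta^k$ produces a tie in row $k$. Some $\beta^k$ therefore has at most $d/K$ false variables, which is (6).

*The corollary.* Condition (5) holds with probability tending to one. Part (a) gives $\mathrm{RSS}_d/\hat\sigma^2=O_p(\sqrt n\lambda)=o_p(a_n)$ for all $K$ states, uniformly in $H$. With probability tending to one, the GIC therefore selects a state of smallest size. ∎

### A.4 Proof of Theorem 4

*Reduction to the null coordinates.* We have $\mathrm{GIC}(\tilde\beta)\le a_np$. By (A3)(i), any vector that omits a variable of $\mathcal A$ has a larger GIC. Profiling out $\beta_{\mathcal A}$ shows that, for a GIC minimizer $\hat\beta$, the vector $\hat u=\sqrt n\hat\beta_{\mathcal Z}/\hat\sigma$ minimizes
$$\Psi(u)=(h-u)^\top S(h-u)+a_n\|u\|_0 .$$
Here $S$ is the Schur complement in $G$, so that $x^\top Sx=\min\{b^\top Gb:b_{\mathcal Z}=x\}$.

This formula shows that $s_0I\preceq S_0\preceq s_1I$ and that $\Delta=S-S_0$ satisfies $0\preceq\Delta\preceq LS_0$. Also, $\Delta x=0$ whenever the $G_0$-minimizing extension of $x$ lies in $\ker H$. That extension is linear in $x$, so $\operatorname{rank}\Delta\le m$. Conversely, every such $\Delta$ arises from the admissible matrix $H=0\oplus\Delta$.

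Write $\hat N=\|\hat u\|_0$, $\|x\|_\Delta^2=x^\top\Delta x$ and $F(u)=u^\top S_0u+a_n\|u\|_0$. By (A3)(iii),
$$|2u^\top S_0h|\le\sqrt{s_0a_n\|u\|_0}\,\|u\|_2\le F(u)/2 .$$
Consequently,

$$\tfrac12F(u)+\|h-u\|_\Delta^2\ \le\ \Psi(u)-h^\top S_0h\ \le\ \tfrac32F(u)+\|h-u\|_\Delta^2 . \tag{9}$$

**Lemma 2.** *For every $z\in\mathbb R^q$ and every $\Delta$ of rank at most $m$, there is $u$ with $\Delta u=\Delta z$ and*
$$s_1\|u-z\|_2^2+a_n\|u\|_0\le a_nm+2\sqrt{s_1a_n}\,\|z\|_1 .$$

*Proof.* Change signs so that $z\ge0$, and put $\tau=\sqrt{a_n/s_1}$. Where $z_j>\tau$, fix $u_j=z_j$. This costs $a_n\le\sqrt{s_1a_n}\,z_j$.

For each remaining coordinate, let $\psi_j$ be the affine function that agrees with the cost $s_1(t-z_j)^2+a_n1\{t\ne0\}$ at $t=0$ and $t=\tau$. On $(0,\tau)$, convexity bounds the cost by $\psi_j(t)+a_n$. Moreover,
$$\psi_j(z_j)=s_1z_j(\tau-z_j)+a_nz_j/\tau\le2\sqrt{s_1a_n}\,z_j .$$

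Minimize $\sum_j\psi_j(u_j)$ over the remaining coordinates, subject to $0\le u_j\le\tau$ and $\Delta u=\Delta z$. The point $z$ is feasible. At an optimal vertex, at most $m$ of these coordinates lie in $(0,\tau)$. Summing the costs proves the lemma. ∎

Taking $z=h$ gives

$$\min_u\Psi(u)\le a_n\operatorname{rank}\Delta+2\sqrt{s_1a_n}\,\|h\|_1 . \tag{10}$$

*Upper bound.* Clearly $\hat N\le q$. Since $\|h\|_1\le\sqrt{c_1}\,q$, (10) gives $\hat N\le m+2\sqrt{s_1c_1}\,q/\sqrt{a_n}$.

For finite $L$, combine $\Psi(\hat u)\le\Psi(0)$ with (9) and $\hat u^\top S_0\hat u\ge\|\hat u\|_\Delta^2/L$. This gives
$$\frac{a_n\hat N}2\le2\|\hat u\|_\Delta\|h\|_\Delta-\Big(1+\frac1{2L}\Big)\|\hat u\|_\Delta^2\le\frac{2L}{1+2L}\|h\|_\Delta^2\le2s_1c_1\min(L,L^2)\,q .$$

*Lower bound with one row.* Put
$$\Lambda_1=\frac q{a_n}\min(L,\sqrt{a_n})\min(L,1),\qquad M=3\sqrt{s_1a_n},\qquad t=\min(c_0s_0L/2,\ M).$$
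Let $k$ be the largest integer in $[0,q]$ with $kM^2\le\frac12c_0s_0tq\min(L,1)$. Then $k\ge\lfloor c\Lambda_1\rfloor$.

Choose any set $J$ of $k$ coordinates. Let $\xi_j=M\operatorname{sgn}h_j$ on $J$ and $\xi_j=t\operatorname{sgn}h_j$ off $J$. Then $\xi^\top h\ge c_0tq$. The matrix $\Delta=\xi\xi^\top/(\xi^\top h)$ satisfies
$$\|\Delta\|\le\frac{kM^2+t^2q}{c_0tq}\le s_0L,\qquad\|\Delta_{JJ}\|\le s_0/2 .$$
It is therefore admissible, and $S_{JJ}\preceq2s_1I$.

By (A3)(iii), the entries of $Sh=S_0h+\xi$ have modulus at most $7M/6$, and at least $5M/6$ on $J$. Consider the gain
$$\Psi(0)-\Psi(u)=2u^\top Sh-u^\top Su-a_n\|u\|_0 .$$
The best vector supported on $J$ gains at least $k(5M/6)^2/(2s_1)-a_nk\ge2a_nk$. The minimizer $\hat u$ gains at most $\hat N(7M/6)^2/s_0\le13\hat Ns_1a_n/s_0$. Hence $\hat N\ge2s_0k/(13s_1)$.

*Lower bound with several rows.* By monotonicity we may take $L$ finite. By (A3)(ii) and Cauchy–Schwarz, at least $c_2q$ coordinates have $|h_j|\ge c_0/2$, where $c_2=c_0^2/(4c_1)$.

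For $1\le k\le\min(m,c_2q)$, split these coordinates into $k$ blocks of size at least $c_2q/(2k)$. Let $h^{(i)}$ be the restriction of $h$ to block $i$, and take
$$\Delta=s_0L\sum_{i=1}^k h^{(i)}h^{(i)\top}/\|h^{(i)}\|_2^2 .$$
A vector with at most $k/2$ nonzero entries vanishes on at least $k/2$ blocks. It therefore has $\Psi\ge c_3Lq$, where $c_3=s_0c_2c_0^2/16$.

Let $C_3=\max(1,\,6\sqrt{s_1c_1}/c_3)$. If $L\ge C_3\sqrt{a_n}$ and $k\le c_3Lq/(3a_n)$, then (10) gives $\min\Psi\le\frac23c_3Lq$. Hence $\hat N>k/2$. In this range we may take $k=\lfloor c\Lambda_2\rfloor$, where $\Lambda_2=\min(m,q,Lq/a_n)$.

*Conclusion.* If $L<C_3\sqrt{a_n}$, then $\Lambda\le C_3\Lambda_1$. Otherwise $\Lambda\le\Lambda_1+\Lambda_2$. The two constructions thus give the lower bound, after decreasing $c$. ∎

### A.5 Proof of Theorem 5

Here $S=I+\Delta$, and (10) holds with $s_1=1$.

*Upper bound.* Let $B$ be the support of $\hat u$, and suppose $\hat N>m$. Deleting $j\in B$ and refitting increases the quadratic term by $\hat u_j^2/(S_{BB}^{-1})_{jj}$. By optimality, this increase is at least $a_n$. At least $\hat N-m$ eigenvalues of $S_{BB}$ equal one, so
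$$\|\hat u\|_2^2\ge a_n\operatorname{tr}S_{BB}^{-1}\ge t^2,\qquad t=\sqrt{a_n(\hat N-m)} .$$
It follows that $\Psi(\hat u)\ge(t-\|h\|_2)_+^2+t^2+a_nm$. Comparison with (10) gives $(t-\|h\|_2)_+^2\le\sqrt{a_n}\|h\|_1$, which is the stated bound.

*Lower bound.* Choose a set $J$ of $m-1$ coordinates. Let $v$ equal $\operatorname{sgn}h$ off $J$ and zero on $J$, and put
$$\Delta=R^2\Big(vv^\top+\sum_{j\in J}e_je_j^\top\Big).$$
The problem separates over $J$ and its complement. For large $R$, every minimizer selects all of $J$.

Suppose a minimizer selects $k$ further coordinates and omits the set $O$. With $T=\|h_O\|_1$, its quadratic term equals
$$\|h_O\|_2^2+T^2/(k+R^{-2}).$$
If $O$ is nonempty and $R^2\ge2$, adding one coordinate lowers this quantity by at least $T^2/(k+1)^2$. Optimality gives $k+1\ge T/\sqrt{a_n}$, which also holds when $O$ is empty.

Now $N\ge\hat N=m-1+k$ and $T\ge\|h\|_1-\sqrt N\|h\|_2$. These inequalities give the lower bound.

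For the final assertion, the upper bound and (A3)(ii) imply $N=o(q)$. The terms involving $\|h\|_2$ are then of lower order in both bounds. ∎

### A.6 Proof of Corollary 3

The scatter about the full mean is dominated by the scatter about $\bar x_0$. Ordinary rows therefore give $H\preceq(mp/n)G_0$.

Conversely, $m$ identical rows at $\bar x_0+v$ give $H=m(n-m)vv^\top/n^2$. Since $m\le n/2$, ordinary rows produce every rank-one $H\preceq(L/2)G_0$.

The worst case thus lies between $N(1,L/2)$ and $N(m,L)$. For $L\le\sqrt{a_n}$, Theorem 4 gives both the stated order. ∎

### A.7 Proof of Proposition 1

*Part (a).* Let $z$ be the Euclidean projection of $h$ onto the range of $\Delta$. Then $\Delta z=\Delta h$ and $E\|z\|_2^2\le\gamma m$. With probability at least $1-\delta/3$, we have $\|z\|_2^2\le Cm$, and hence $\|z\|_1\le C\sqrt{mq}$.

Lemma 2 then gives $u$ with $\|h-u\|_\Delta=0$ and $F(u)\le Ca_n\Lambda_0$. On $\mathcal E$, (9) and $\Psi(\hat u)\le\Psi(u)$ yield

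$$F(\hat u)+\|h-\hat u\|_\Delta^2\le Ca_n\Lambda_0 . \tag{11}$$

In particular, $\hat N\le C\Lambda_0$.

*Part (b).* Let $v_1,\dots,v_m$ be the normalized indicators of disjoint blocks of size $b=\lfloor q/m\rfloor$. Take $\Delta=R^2\sum_iv_iv_i^\top$. By a union bound and Markov's inequality, each of the following events has probability at least $1-\delta/3$:

- all of the $|v_i^\top h|$ exceed $\delta/(3\gamma m)$;
- at least half of them exceed $\delta/(6\gamma)$.

Work on these events and on (11). For a large enough nonrandom $R$, (11) gives $|v_i^\top\hat u|\ge|v_i^\top h|/2$ for every $i$. Hence $\hat N\ge m$ and
$$\|\hat u\|_1\ge\sqrt b\sum_i|v_i^\top\hat u|\ge c\sqrt{mq}.$$
Using (11) again,
$$\hat N\ge\|\hat u\|_1^2/\|\hat u\|_2^2\ge c\,mq/(a_n\Lambda_0).$$
The larger of the two lower bounds on $\hat N$ is at least $c\Lambda_0$. ∎
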